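# Lower Bounds for Decentralized Frank-Wolfe Optimization under One-sided Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The Frank-Wolfe (FW) algorithm reduces the FW gap of a non-convex objective at the rate $O(1/\sqrt T)$, using only an upper bound on the curvature. Lafond, Wai and Moulines define smoothness in this one-sided way and state the same rate for a decentralized FW algorithm. We study what a network can achieve under that definition.

On every connected graph of diameter $D$, any randomized algorithm making local first-order queries at feasible points needs $\Omega(D/\epsilon^2)$ communication rounds to reach gap $\epsilon$ on a high-dimensional Euclidean ball. If the local gradients are also bounded, the same holds with a median distance of the graph in place of $D$. Broadcasting every iterate is thus optimal on all graphs in the first case, and on vertex-transitive graphs and bounded-degree expanders in the second. On such expanders with $N$ agents the complexity is $\Theta(\epsilon^{-2}\log N)$, against $O(\epsilon^{-2})$ for Lipschitz gradients. The decentralized FW algorithm itself does worse: with two agents and fixed concave $C^1$ objectives in the plane, its gap can decay arbitrarily slowly.

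## 1 Introduction

Let $\mathcal G$ be a connected graph on $N\ge2$ agents, where agent $i$ holds a continuously differentiable function $f_i:\mathbb R^d\to\mathbb R$. Given a compact convex set $\mathcal C$, the agents seek a stationary point of

$$\min_{\theta\in\mathcal C}\ F(\theta):=\frac1N\sum_{i=1}^N f_i(\theta).\tag{1}$$

Lafond, Wai and Moulines [1] call a function $L$-smooth when

$$f(\theta)\le f(\theta')+\langle\nabla f(\theta'),\theta-\theta'\rangle+\tfrac L2\|\theta-\theta'\|^2\quad\text{for all }\theta,\theta'.\tag{2}$$

For convex functions, (2) is equivalent to an $L$-Lipschitz gradient. For non-convex functions it is much weaker, since every concave function satisfies it with $L=0$. The centralized FW analysis needs only (2) [1, 3], which is why it extends to concave and difference-of-convex problems [4, 5]. In [1], the $O(1/\sqrt T)$ rate is also stated for the decentralized FW (DeFW) algorithm of [2]. That rate is correct for Lipschitz gradients, which were presumably intended. We ask whether DeFW, or any other method, attains it under (2).

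Earlier lower bounds concern Lipschitz gradients. Building on the convex constructions in [6, 7], the works [8, 9, 10] show that unconstrained non-convex problems require $\Omega(\epsilon^{-2}/\sqrt{1-\lambda})$ or $\Omega(D/\epsilon^2)$ rounds, where $1-\lambda$ is the spectral gap. They use chosen graphs, such as paths and ring lattices, in which two groups with a constant fraction of the agents lie far apart. An expander has no such groups. A lower bound for the FW gap in centralized stochastic optimization appears in [11]. Decentralized methods for non-smooth problems, e.g., [12], aim at the weaker notion of Goldstein stationarity.

**Contributions.** We prove a lower bound under (2) that holds on every connected graph and allows randomization and messages of any size. On bounded-degree expanders it exceeds the complexity for Lipschitz gradients by a factor of order $\log N$, and this factor is tight. In particular, no algorithm has a dimension-free rate that depends on the network only through its spectral gap. We also give two explicit examples in which DeFW loses its rate with just two agents.

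The lower bound uses a randomly rotated chain, as in [13], and a one-dimensional hiding argument in the spirit of [14, 15]. Its new ingredient is a slight marking of each agent's gradients, to which only distant agents react. This idea is inspired by fingerprinting arguments in differential privacy [16].

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. Graph distance is denoted by $\mathrm{dist}$ and the diameter of $\mathcal G$ by $D$. The *median distance* $r(\mathcal G)$ is the largest integer $r$ such that every agent has at least $N/2$ agents at distance at least $r$.

## 2 Main Results

**Preliminaries.** We measure stationarity by the FW gap

$$g(\theta):=\max_{a\in\mathcal C}\langle\nabla F(\theta),\theta-a\rangle,$$

and consider two assumptions.

**A1.** Each $f_i$ satisfies (2), and $\max_{\mathcal C}F-\min_{\mathcal C}F\le\Delta$.

**A2.** Each $f_i$ satisfies $\|\nabla f_i\|\le G$ on $\mathcal C$.

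A *$(T,q)$-algorithm* runs in phases $0,\dots,T$, separated by $T$ communication rounds. In each phase, agent $i$ evaluates $(f_i,\nabla f_i)$ at up to $q$ adaptively chosen points of $\mathcal C$. This is its only access to $f_i$. In each round, neighbours exchange arbitrary messages. The agents know $\mathcal G$, $\mathcal C$ and all parameters, share random bits, and have unlimited computing power. At the end, an observer who sees the records of all agents reports up to $q$ points of $\mathcal C$. The observer lets us cover guarantees stated for network averages.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $\mathcal G$ be connected, $q\ge1$ and $0<\epsilon\le\Delta\le LR^2$. Let $\mathcal C$ be the Euclidean ball of radius $R$, and put $K=\lfloor c_0\Delta LR^2/\epsilon^2\rfloor$.*

*(i) In some dimension $d\le\mathrm{poly}(N,LR^2/\epsilon)\log(2q)$, there is a distribution over $C^\infty$ instances satisfying A1, and A2 with $G=\sqrt{L\Delta}$, such that the following holds. For every $(T,q)$-algorithm with $T<r(\mathcal G)K$, with probability at least $0.9$, all queried and reported points have $g\ge\epsilon$.*

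*(ii) If A2 is dropped, the same statement holds for $T<\lceil D/2\rceil K$.*

*(iii) Under A1, in any dimension, FW with broadcast iterates finds a point with $g<\epsilon$ within $18D\Delta LR^2/\epsilon^2$ rounds.*

The proof is in Section 3 and Appendix A. When $K\ge1$, parts (ii) and (iii) match up to an absolute constant on every graph. Parts (i) and (iii) match whenever $r(\mathcal G)$ is of order $D$. This includes all vertex-transitive graphs. Indeed, the balls of radius $\lceil D/2\rceil-1$ around two agents at distance $D$ are disjoint, and all balls of that radius have the same size, so $r(\mathcal G)\ge D/2$.

### 2.1 Comparison with Lipschitz gradients

Let $W$ be a doubly stochastic gossip matrix on $\mathcal G$ with $\|W-N^{-1}\mathbf 1\mathbf 1^\top\|_{\rm op}\le\lambda<1$. DeFW [1, 2] starts from a common point of $\mathcal C$ and performs

$$\begin{aligned}
y_t^i&=\sum_jW_{ij}\big(y_{t-1}^j+\nabla f_j(\theta_t^j)-\nabla f_j(\theta_{t-1}^j)\big),\qquad a_t^i\in\arg\min_{a\in\mathcal C}\langle y_t^i,a\rangle,\\
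\theta_{t+1}^i&=\sum_jW_{ij}\big(\theta_t^j+\gamma_t(a_t^j-\theta_t^j)\big),
\end{aligned}\tag{3}$$

with $y_1^i=\sum_jW_{ij}\nabla f_j(\theta_1^j)$. Each iteration takes two rounds. Write $\bar\theta_t=N^{-1}\sum_i\theta_t^i$.

The next bound is a routine form of the analysis in [2]. We prove it in Appendix B because we need constants that do not involve $N$.

**Proposition 1.** *Assume A1 and A2, let each $\nabla f_i$ be $L$-Lipschitz, and let $\mathcal C$ have diameter $\rho$. With $\gamma_t=T^{-1/2}$,*

$$\min_{t\le T}g(\bar\theta_t)\le\frac1{\sqrt T}\Big(\Delta+\frac{4L\rho^2}{(1-\lambda)^2}\Big)+\frac{G\rho}{(1-\lambda)T}.$$

Take $L=R=\Delta=G=1$ and a family of expanders of fixed degree $k$. These have $D=O(\log N)$, and their lazy random walks have $\lambda$ bounded away from $1$ [17]. Some ball of radius $r(\mathcal G)$ contains more than $N/2$ agents, so $r(\mathcal G)\ge\log_k(N/2)-1$. For $\epsilon\le\sqrt{c_0}$, the worst-case number of rounds over all dimensions is therefore

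$$\Theta(\epsilon^{-2}\log N)\ \text{ under (2)},\qquad O(\epsilon^{-2})\ \text{ for Lipschitz gradients}.$$

In particular, a constant gap can persist for $\Omega(\log N)$ rounds. Under (2), no algorithm has a guarantee that tends to zero with $T$ and otherwise depends only on $L,G,R,\Delta$ and $\lambda$.

### 2.2 The DeFW algorithm

On a fixed graph, Theorem 1(iii) still gives the rate $O(1/\sqrt T)$. DeFW does not attain it.

**Theorem 2.** *Run (3) with two agents, $W=\frac12\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix}$ and $\gamma_t=t^{-\alpha}$, where $0<\alpha\le1$. There are instances as follows, each with concave $f_1,f_2$, with $G=2$, and with a suitable starting point.*

*(i) For every $\lambda\in(0,1)$ and every positive sequence $\delta_t\to0$, there is a $C^1$ instance on a polygon such that the gaps at $\bar\theta_t,\theta_t^1,\theta_t^2$ are at least $\delta_t$ for all large $t$.*

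*(ii) For every $\lambda\in(0,1/4]$ and every $T$, there is a $C^\infty$ instance on a fixed polytope in $\mathbb R^3$ such that these three gaps are at least $\lambda/3$ for all $t\le T$. The bound at $\bar\theta_t$ remains true if $\nabla F(\bar\theta_t)$ is replaced by any convex combination of gradients of $F$.*

The proof is in Section 4. Using $\ell$ gossip steps in each update only replaces $\lambda$ by $\lambda^\ell$, so no fixed $\ell$ restores the rate. By part (ii), passing to a Goldstein-type gap does not restore a uniform rate either.

## 3 Proof of Theorem 1

For (iii), one agent broadcasts its iterate and collects all gradients in $2D$ rounds. It then takes an FW step of size $\gamma=\epsilon/(4LR^2)$. If the gap is at least $\epsilon$, then (2) shows that $F$ decreases by at least $\gamma\epsilon-2L\gamma^2R^2=\epsilon^2/(8LR^2)$. Hence at most $8\Delta LR^2/\epsilon^2+1\le9\Delta LR^2/\epsilon^2$ broadcasts are needed.

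We prove (i) and (ii) together, assuming $K\ge1$. Fix an integer $r\ge1$ and a probability vector $\pi$ such that

$$\sum_{i:\ \mathrm{dist}(i,j)\ge r}\pi_i\ge\tfrac12\quad\text{for every }j.\tag{4}$$

For (i), take $\pi$ uniform and $r=r(\mathcal G)$. For (ii), put mass $1/2$ on each of two agents at distance $D$, and take $r=\lceil D/2\rceil$. Let $\kappa=N\max_i\pi_i$.

The instance has $K$ levels. At level $k$, each agent sees its own marked copy of a descent direction $u_k$. Any point that has advanced along $u_k$ bears the mark of some agent $j$. A concave term then reveals the next direction $v_k$, but only to agents far from $j$. This term forms a ridge, and the following lemma, proved in Appendix A, prevents the algorithm from finding its crest.

**Lemma 1.** *For every $n\ge1$ there is a random convex $C^\infty$ function $\varphi:\mathbb R\to\mathbb R$, equal to $|y|$ for $|y|\ge1$, with the following property. If a deterministic procedure evaluates $(\varphi,\varphi')$ at $n$ adaptively chosen points, then with probability at least $0.95$ we have $|\varphi'|\ge1/2$ at all of them.*

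By convexity, $|\varphi'|\le1$ and $|y|\le\varphi(y)\le\max\{1,|y|\}$.

### 3.1 The instance

We first work on the ball $\|x\|\le R_0$, where $R_0\ge15\sqrt K$, and rescale at the end. Set

$$\nu=\frac1{4NR_0},\qquad\tau=\frac{\nu^2}{4N}.$$

Draw a uniformly random orthonormal family $\{v_k,e_{k,1},\dots,e_{k,N}\}_{k\in[K]}$ in $\mathbb R^d$. The vectors with first index $k$ form *level $k$*. Define

$$u_k=\frac1{\sqrt N}\sum_ie_{k,i},\qquad\xi_{k,i}=e_{k,i}-\frac{u_k}{\sqrt N},\qquad z_{k,i}=u_k+\nu\xi_{k,i},\qquad w_{k,j}=\xi_{k,j}+\frac\nu Nu_k.$$

Here $z_{k,i}$ is the marked copy shown to agent $i$, and $w_{k,j}$ detects the mark of agent $j$. The $\xi_{k,i}$ sum to zero, are orthogonal to $u_k$, and have inner products $\mathbf 1_{i=j}-1/N$. Hence $\|w_{k,j}\|\le1$ and

$$\langle w_{k,j},z_{k,i}\rangle=0\quad(i\ne j),\qquad\frac1N\sum_jw_{k,j}=\frac\nu Nu_k.\tag{5}$$

For a point $x$, write

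$$s_k=\langle u_k,x\rangle,\qquad s_{k,i}=\langle z_{k,i},x\rangle,\qquad b_k=\langle v_k,x\rangle,\qquad c_{k,j}=\langle w_{k,j},x\rangle,$$

and set $b_0=2$. On the ball, $|s_{k,i}-s_k|\le1$.

Fix an even convex $C^\infty$ function $\psi$ with $\psi=0$ on $[-1,1]$ and $\psi'=1$ on $[2,\infty)$. For $h>0$ let $\psi_h(y)=h\psi(y/h)$, so that $|y|-2h\le\psi_h(y)\le|y|$. Put

$$\sigma=|\psi'|,\qquad\Phi(y)=\int_{-\infty}^y\big(1-\sigma(t/2)\big)\,dt.$$

The function $\sigma$ is smooth and nondecreasing in $|y|$. It vanishes for $|y|\le1$ and equals $1$ for $|y|\ge2$. Also $0\le\Phi\le8$, with $\Phi'=1$ for $|y|\le2$ and $\Phi'=0$ for $|y|\ge4$.

Let $Q=q(NrK+1)$, which bounds the number of queried and reported points when $T<rK$. Draw $\varphi$ from Lemma 1 with $n=QK$, independently of the vectors. Define

$$f_i(x)=\sum_{k=1}^K(P_{k,i}+\Lambda_{k,i}),\tag{6}$$

where

$$\begin{aligned}
P_{k,i}&=-\sigma(b_{k-1})\,\Phi(s_{k,i}),\\
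\Lambda_{k,i}&=\psi_2(b_k)-N\pi_i\,\psi_\tau(m_{k,i}),\\
m_{k,i}&=\tau\varphi(b_k/\tau)+\nu\sum_{j:\ \mathrm{dist}(i,j)\ge r}\psi_\tau(c_{k,j}).
\end{aligned}$$

**Lemma 2.** *For an absolute constant $\ell_0\ge1$, we have $\nabla^2f_i\preceq\ell_0I$ and $\|\nabla f_i\|\le\ell_0\kappa\sqrt K$ on $\mathbb R^d$. On the ball, $\max F-\min F\le14K$.*

*Proof.* The function $m_{k,i}$ is convex and nonnegative, and $\psi_\tau$ is convex and nondecreasing on $[0,\infty)$. Thus $-N\pi_i\psi_\tau(m_{k,i})$ is concave.

The remaining terms have bounded second derivatives in the variables $b_k,s_{k,i}$, and each variable occurs in at most two of them. For fixed $i$, the vectors $v_k,z_{k,i}$ are mutually orthogonal with norm at most $\sqrt2$. This gives the Hessian bound.

Since $|\varphi'|,|\psi'|\le1$ and $\nu N\le1$, the component of $\nabla f_i$ in the span of each level has norm $O(\kappa)$. This gives the gradient bound.

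On the ball, $|b_k|\le m_{k,i}\le|b_k|+\tau+1/4$, so $\psi_\tau(m_{k,i})$ is within $1$ of $|b_k|$. Each level therefore contributes a value in $[-13,1]$ to $F$. ∎

### 3.2 The gap is large before the last level

**Lemma 3.** *Suppose that $\|x\|\le R_0$, $|b_K|<2$, and $|\varphi'(b_k/\tau)|\ge1/2$ for all $k\in[K]$. Then $g(x)\ge R_0/15$.*

*Proof.* Write $\nabla F(x)=p+e$, where $p=\sum_k(A_ku_k+B_kv_k)$ and

$$\begin{aligned}
A_k&=-\sigma(b_{k-1})\frac1N\sum_i\Phi'(s_{k,i}),\\
B_k&=-\sigma'(b_k)\frac1N\sum_i\Phi(s_{k+1,i})+\psi_2'(b_k)-\varphi'(b_k/\tau)\sum_i\pi_i\psi_\tau'(m_{k,i}).
\end{aligned}$$

The first term of $B_K$ is omitted. The remainder $e$ collects the terms along $\nu\xi_{k,i}$ and $\nu w_{k,j}$. Its component in each level has norm at most $\nu+\nu N$, so $\|e\|\le2\nu N\sqrt K\le1/30$.

We claim that $\|p\|\ge1/4$. Let $k\ge1$ be the first index with $|b_k|<2$. Then $\sigma(b_{k-1})=1$ and $\psi_2'(b_k)=0$. If $|s_k|<1$, then $|s_{k,i}|\le2$ for all $i$, and $A_k=-1$.

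If $|s_k|\ge1$, then (5) gives an agent $j$ with $|c_{k,j}|\ge\nu/N$. Every agent $i$ at distance at least $r$ from $j$ then has

$$m_{k,i}\ge\nu(\nu/N-2\tau)\ge2\tau,$$

and hence $\psi_\tau'(m_{k,i})=1$. By (4), $\sum_i\pi_i\psi_\tau'(m_{k,i})\ge1/2$, so the last term of $B_k$ has absolute value at least $1/4$. The first term vanishes if $|b_k|\le1$. If $|b_k|>1$, it is zero or has the sign of $-b_k$, which is also the sign of the last term. Thus $|B_k|\ge1/4$, proving the claim.

Next, $A_k=0$ when $|s_k|>5$. Also $B_k=0$ when $|b_k|\ge4$, because its first term vanishes and the other two cancel. By Cauchy-Schwarz, $|\langle p,x\rangle|\le\sqrt{41K}\,\|p\|\le\frac7{15}R_0\|p\|$. Therefore

$$g(x)=\langle\nabla F(x),x\rangle+R_0\|\nabla F(x)\|\ge\tfrac8{15}R_0\|p\|-2R_0\|e\|\ge\frac{R_0}{15}.\qquad∎$$

### 3.3 Each level takes $r$ rounds

Choose

$$d=K(N+1)+\big\lceil2(R_0/\tau)^2\log\big(40QK(N+1)\big)\big\rceil.\tag{7}$$

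**Lemma 4.** *If $T<rK$, then with probability at least $0.95$ all queried and reported points satisfy $|b_K|\le\tau$.*

*Proof.* Condition on $\varphi$ and on the random bits of the algorithm. By adding idle phases and queries, assume that there are $rK$ phases, with exactly $q$ queries per agent in each. Call phases $(k-1)r,\dots,kr-1$ *epoch $k$*.

Consider a simulated run in which agent $i$, during epoch $k$, receives its answers from

$$f_i^{(k)}=\sum_{l<k}(P_{l,i}+\Lambda_{l,i})+P_{k,i}.$$

This function depends only on the levels below $k$ and on $z_{k,i}$. Call a query $x$ of agent $i$ in epoch $k$ *quiet* if $|\langle w,x\rangle|\le\tau$ for each vector $w$ in the list

$$v_l\ \ (l\ge k),\qquad w_{l,j}\ \ (l>k,\ j\in[N]),\qquad w_{k,j}\ \ (\mathrm{dist}(i,j)\ge r).\tag{8}$$

At a quiet query, $|b_l|\le\tau$ and $m_{l,i}\le\tau$ for all $l\ge k$. All terms omitted from $f_i^{(k)}$ then vanish together with their gradients. So if every simulated query is quiet, the true run coincides with the simulated one.

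The simulated history before epoch $k$ depends only on the levels below $k$. At most $r-1$ rounds separate the phases of the epoch. A query $x$ of agent $i$ in this epoch is therefore a function of the lower levels and of the vectors $z_{k,i'}$ with $\mathrm{dist}(i,i')<r$.

By (5), each $w$ in (8) is orthogonal to all these vectors. Conditionally on them, rotation invariance makes $w$ uniform on a sphere of radius at most $1$ in their orthogonal complement. That complement has dimension at least $d-K(N+1)$. A uniform unit vector $U\in\mathbb R^n$ satisfies $\mathbb P(|U_1|>h)\le2e^{-nh^2/2}$ [18, Lemma 2.2]. Hence (7) gives

$$\mathbb P\big(|\langle w,x\rangle|>\tau\big)\le\frac1{20QK(N+1)}.$$

A point reported in the simulated run depends only on the levels below $K$ and on $z_{K,1},\dots,z_{K,N}$. All of these are orthogonal to $v_K$, so the same estimate holds with $w=v_K$. A union bound over at most $Q$ points and $K(N+1)$ vectors finishes the proof. ∎

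### 3.4 Completing the proof

Condition now on the vectors and the random bits. The true run, followed by evaluations at the reported points, is a deterministic procedure that evaluates $(\varphi,\varphi')$ at no more than $QK$ numbers $b_k/\tau$. Lemmas 1, 3 and 4 show that, with probability at least $0.9$, every queried or reported point has gap at least $R_0/15$.

Take $c_0=(225\ell_0)^{-2}$ and $R_0=LR^2/(15\ell_0\epsilon)$. Since $\Delta\le LR^2$, we have $R_0\ge15\sqrt K$ as required. Replace $f_i$ by

$$\theta\mapsto\frac{15\epsilon}{R_0}\,f_i(R_0\theta/R).$$

The gap bound becomes $\epsilon$. By Lemma 2:

- the Hessians are bounded above by $15\epsilon\ell_0R_0/R^2=L$;
- the oscillation of $F$ on $\mathcal C$ is at most $210\epsilon K/R_0\le\Delta$;
- the gradients have norm at most $15\epsilon\ell_0\kappa\sqrt K/R\le\kappa\sqrt{L\Delta}$, where $\kappa=1$ in case (i).

Finally, $R_0/\tau=64N^3R_0^3$ and $r\le N$, so (7) has the stated size. ∎

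The proof works for any smaller $\nu>0$, at the cost of a larger dimension. In case (i), the functions (6) differ from one another by at most $2K\nu NR_0$ on the ball. The lower bound thus persists when the local objectives are arbitrarily close in value.

## 4 Proof of Theorem 2

In both examples $f_2(x,s)=f_1(-x,s)$, and $\mathcal C$ is invariant under $x\mapsto-x$. The two agents stay mirror images of each other, so gossip multiplies $x$-components by $\lambda$ and preserves $s$-components. Every linear minimizer below is unique.

### 4.1 Arbitrarily slow convergence

Let $\mathcal C=\mathrm{conv}\{(\pm1,0),(\pm3/4,\lambda/2)\}$. Set $s_2=\lambda/2$ and $s_{t+1}=(1-\gamma_t)s_t$ for $t\ge2$. This sequence is positive and strictly decreasing. Since $\gamma_t\ge1/t$, it satisfies $s_{t+1}\le\lambda/(2t)$.

Choose a convex $C^1$ function $\chi$ with $\chi'=0$ on $(-\infty,0]$, with $\chi'=1/2$ on $[\lambda/2,\infty)$, and with

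$$\chi'(s_t)=\min\Big\{\frac12,\ \frac4\lambda\sup_{t'\ge t}\delta_{t'}\Big\}\quad(t\ge3).$$

Linear interpolation of these values gives a continuous nondecreasing $\chi'$, because $\delta_t\to0$. Let $f_1(x,s)=-x-\chi(s-x)$, and start at $(0,\lambda/2)$.

Then $y_1^1=(-\lambda/2,-1/2)$, so $a_1^1=(3/4,\lambda/2)$ and $\theta_2^1=(3\lambda/4,s_2)$. We claim that $\theta_t^1=(x_t,s_t)$ with $x_t>s_t$ for all $t\ge2$. While this holds, $\nabla f_1(\theta_t^1)=(-1,0)$, and (3) gives

$$y_t^1=\big(-\lambda^{t-1}(1+\lambda)/2,\ 0\big),\qquad a_t^1=(1,0).$$

Hence $x_{t+1}=\lambda((1-\gamma_t)x_t+\gamma_t)\ge\lambda/t>s_{t+1}$, proving the claim. The same recursion shows that $x_t\to0$.

At $\bar\theta_t=(0,s_t)$ we have $\nabla F=(0,-\chi'(s_t))$. So $g(\bar\theta_t)=\chi'(s_t)(\lambda/2-s_t)\ge\delta_t$ for large $t$. At $\theta_t^1$ we have $\nabla F=-\frac12\chi'(s_t+x_t)(1,1)$. Testing the vertex $(1,0)$ gives

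$$g(\theta_t^1)\ge\tfrac12\chi'(s_t)(1-x_t-s_t)\ge\delta_t$$

for large $t$. The second agent is symmetric. ∎

### 4.2 A rotating orbit

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and let $\omega=e^{\mathrm i\pi/3}$, so that $\omega^t-\omega^{t-1}=\omega^{t+1}$. Let $\mathcal C$ be the pyramid with base vertices $(\omega^k,0)$ and apex $(0,1)$. Let $S_k$ be the open sector of half-angle $\pi/6$ around $\omega^k$. It contains the open disc of radius $1/2$ around $\omega^k$.

Convolve $x\mapsto\max_k\langle\omega^k,x\rangle$ with a smooth probability density supported in the unit disc, and call the result $H$. Along the segment from $3\omega$ to $3\omega^2$, the gradient of $H$ moves continuously from $\omega$ to $\omega^2$ through their convex combinations. Pick $x_*$ on this segment with $\nabla H(x_*)=\frac25\omega+\frac35\omega^2$. Define

$$\eta=\lambda\gamma_T/24,\qquad h(x)=\eta H(x_*+x/\eta),\qquad f_1(x,s)=-h(x)-\lambda s/3.$$

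Since $|x_*|\le3$, we have $\nabla h(x)=\omega^k$ whenever the open disc of radius $4\eta$ around $x$ lies in $S_k$.

Start at the origin. We show by induction that $a_t^1=(\omega^{t+1},0)$ for $t\le T$. As long as this holds at earlier times, $\theta_t^1=(x_t,0)$ and $y_t^1=(-z_t,-\lambda/3)$, where

$$z_t=\lambda(z_{t-1}+p_t-p_{t-1}),\qquad p_t=\nabla h(x_t),\qquad z_0=p_0=0.$$

Put $\varrho_t=(1-\gamma_t)x_t/\gamma_t$, so that $\varrho_1=0$. If the claim holds at time $t$ and $|\varrho_t|\le1/3$, then

$$x_{t+1}=\lambda\gamma_t(\omega^{t+1}+\varrho_t).$$

The open disc of radius $\lambda\gamma_t/6\ge4\eta$ around this point lies in $S_{t+1}$, so $p_{t+1}=\omega^{t+1}$. Moreover, $(t+1)^\alpha\le t^\alpha+1$ gives $\gamma_t(1-\gamma_{t+1})\le\gamma_{t+1}$, so $|\varrho_{t+1}|\le4\lambda/3\le1/3$.

The tracked gradients are therefore given by

$$z_1=\lambda\big(\tfrac25\omega+\tfrac35\omega^2\big),\qquad z_2=\lambda\big(\lambda\omega^2+\tfrac25(1-\lambda)\omega^3\big),\qquad z_t=\lambda(\omega^{t+1}+z_{t-1})\quad(t\ge3).$$

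Since $\lambda\le1/4$, in each case $|z_t|\le1/3$, $z_t\in S_{t+1}$ and $\langle z_t,\omega^{t+1}\rangle\ge2\lambda/5>\lambda/3$. The vertex $(\omega^{t+1},0)$ thus beats both the apex and the other base vertices, which completes the induction.

It follows that $\bar\theta_t=0$ for $t\le T$. Every gradient of $F$ has last coordinate $-\lambda/3$, so testing the apex gives gap at least $\lambda/3$ at the origin for any convex combination of gradients. This also covers the local iterates at $t=1$. For $2\le t\le T$ we have $\nabla h(\pm x_t)=\pm\omega^t$, and testing $(\omega^t,0)$ gives $g(\theta_t^1)\ge1-|x_t|\ge2/3$. The second agent is symmetric. ∎

**Conclusions.** One-sided smoothness suffices for centralized FW. In a network it makes the high-dimensional complexity depend on distances that the spectral gap alone does not control, and it leaves DeFW without a rate. Theorem 1 concerns the exact FW gap, and its instances have very large negative curvature. The optimal complexity in fixed dimension, and for Goldstein-type gaps, is not settled here. Nor is the case of bounded gradients on graphs with $r(\mathcal G)\ll D$.

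## A Proof of Lemma 1

Let $\eta=1/(120n^2)$, and let $U_1,\dots,U_n$ be independent and uniform on $[-1,1]$. For $0\le l\le n$, put

$$\mu_l=\sum_{j=1}^l\eta^jU_j,\qquad\beta_l=\sum_{j=1}^l\eta^j,\qquad V_l(y)=\beta_l+\Big(1-\frac l{2n}\Big)|y-\mu_l|,\qquad M_l=\max_{0\le j\le l}V_j.$$

Fix an even smooth probability density supported in $[-\eta^{n+1},\eta^{n+1}]$. Let $\varphi_l$ be its convolution with $M_l$, and take $\varphi=\varphi_n$. This function is convex and $C^\infty$.

For each $l$ we have $V_l(\mu_n)\le\beta_n$, so $M_n(\mu_n)=\beta_n$. Also $M_n(y)\ge\beta_n+|y-\mu_n|/2$. By convexity, the slopes of $M_n$ are at least $1/2$ to the right of $\mu_n$ and at most $-1/2$ to its left. Hence $|\varphi'(y)|\ge1/2$ whenever $|y-\mu_n|>\eta^{n+1}$.

The triangle inequality gives

$$V_j(y)\le V_{j-1}(y)+2\eta^j-\frac{|y-\mu_{j-1}|}{2n}.$$

So for $j>l$, the inequality $V_j(y)>V_{j-1}(y)$ forces $|y-\mu_l|<4n\sum_{i>l}\eta^i\le5n\eta^{l+1}$. Outside this interval, $M_n=M_l$. Since also $|\mu_n-\mu_l|\le2\eta^{l+1}$, we obtain

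$$|y-\mu_l|>6n\eta^{l+1}\quad\Longrightarrow\quad\varphi=\varphi_l\text{ near }y\ \text{ and }\ |\varphi'(y)|\ge\tfrac12.\tag{9}$$

With $l=0$, this shows that $\varphi(y)=|y|$ for $|y|\ge1$.

Simulate the procedure by answering its $l$th query with $\varphi_l$. That query depends only on $U_1,\dots,U_{l-1}$. It therefore lies within $6n\eta^{l+1}$ of $\mu_l$ with probability at most $6n\eta$. With probability at least $1-6n^2\eta=0.95$, this happens for no $l\in[n]$. By (9), the simulated and true runs then coincide, and $|\varphi'|\ge1/2$ at every query. ∎

## B Proof of Proposition 1

Let $\gamma=T^{-1/2}$. Let $X_t$ and $Y_t$ be the root-mean-square deviations of $(\theta_t^i)_i$ and $(y_t^i)_i$ from their means. We have $X_1=0$ and $X_{t+1}\le\lambda(X_t+\gamma\rho)$, so $X_t\le\lambda\gamma\rho/(1-\lambda)$.

The root mean square of $\theta_{t+1}^i-\theta_t^i$ is at most $X_{t+1}+X_t+\gamma\rho\le2\gamma\rho/(1-\lambda)$. Lipschitz continuity of the gradients gives

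$$Y_1\le\lambda G,\qquad Y_{t+1}\le\lambda\Big(Y_t+\frac{2L\gamma\rho}{1-\lambda}\Big).$$

The mean of the $y_t^i$ equals $N^{-1}\sum_i\nabla f_i(\theta_t^i)$, which is within $LX_t$ of $\nabla F(\bar\theta_t)$. Thus

$$E_t:=\frac1N\sum_i\|y_t^i-\nabla F(\bar\theta_t)\|\le Y_t+LX_t\le\lambda^tG+\frac{3L\gamma\rho}{(1-\lambda)^2}.$$

The optimality of each $a_t^i$ and (2) yield

$$F(\bar\theta_{t+1})\le F(\bar\theta_t)-\gamma g(\bar\theta_t)+\gamma\rho E_t+\tfrac12L\gamma^2\rho^2.$$

Summing over $t\le T$ and dividing by $\gamma T$ proves the bound. ∎
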